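\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\mat}{\mathbf{M}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1\Bigr\rVert}
\newcommand{\prob}[1]{\mathbb{P}\left[\,#1\,\right]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}

\title{Sparse Lists, Kadison--Singer\\ and Exact Partitions into Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edmonds' theorem tells us when the ground set of a matroid splits into $k$ bases.
The Kadison--Singer theorem splits a sum of positive semidefinite matrices of small trace
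into $k$ parts of small norm.
We show that, for matroids representable over $\bC$, a single partition achieves both
conclusions, losing only an absolute constant factor in the norm.

In particular, every tight frame of $kn$ unit vectors in $\bC^n$ is a disjoint union of $k$
bases whose frame operators have norm $O(1)$.
Also, a connected graph whose edges have effective conductance at least $\kappa$ has a
\emph{maximum} packing of spanning trees in which every tree is $O(1/\kappa)$-spectrally-thin.
The main ingredient is a dimension-free spectral criterion which guarantees that short lists
of allowed colors still admit an exact partition into bases.

For an arbitrary matroid on $m$ elements, we show that random lists of $O(\log m)$ colors admit
an optimal partition into independent sets.
This gives a randomized polynomial-time algorithm for the spectral partition problem in every
matroid, with a logarithmic factor in place of the constant.
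\end{abstract}

\section{Introduction}

Many rounding problems ask for a combinatorial object that is also well behaved spectrally.
Harvey and Olver~\cite{HO} studied a general problem of this kind.
The hard constraint is that the output be a base of a matroid, and the soft constraint is a
linear matrix inequality.
They proved that pipage rounding violates the soft constraint by a factor
$O(\log n/\log\log n)$, where $n$ is the size of the matrices.
For their two main examples, nearly orthonormal bases and spectrally-thin trees, they deduced
from the theorem of Marcus, Spielman and Srivastava~\cite{MSS} that a constant factor is
attainable.

Each of these results produces one base.
Yet the two theories that meet in them are both about \emph{partitions}.
Suppose that $v_1,\ldots,v_m\in\bC^n$ are unit vectors with $\sum_i v_iv_i^*=kI$ for an integer
$k$, so that $m=kn$.
By the matroid partition theorem~\cite{Edmonds}, these vectors split into $k$ bases, but the
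norm of $\sum_{i\in B}v_iv_i^*$ for such a basis $B$ is not controlled beyond the trivial
bound $k$.
By~\cite{MSS}, they also split into $k$ parts of norm at most $4$, but those parts need be
neither independent nor spanning.
Can one partition have both properties?

The difficulty is that the hard constraint has no slack.
Subdividing the parts from~\cite{MSS} gives $4k$ independent sets of small norm.
With exactly $k$ sets, however, each one must be a basis and each vector must be used.
Nor can we remove good bases one at a time, since the vectors left after the first step need
not split into $k-1$ bases.
We show that the answer is nevertheless yes.

\subsection{Motivation and Results}

Our simplest result to state is the following.

\begin{theorem}\label{thm:frames}
There is an absolute constant $C$ with the following property.
Let $v_1,\ldots,v_m\in\bC^n$ be unit vectors with $\sum_i v_iv_i^*\preceq kI$, where $k$ is a
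positive integer.
Then there is a partition $S_1,\ldots,S_k$ of $[m]$ such that, for every $c$, the vectors
$(v_i)_{i\in S_c}$ are linearly independent and $\norm{\sum_{i\in S_c}v_iv_i^*}\le C$.
If $\sum_i v_iv_i^*=kI$ then every part is a basis.
\end{theorem}

Partitions of frames into independent or spanning sets were studied as algebraic counterparts
of the Kadison--Singer problem~\cite{CCLV,BCPS}.
Theorem~\ref{thm:frames} unites the algebraic and analytic statements.

The matroid and the matrices need not come from the same vectors.
Our main result, Theorem~\ref{thm:main}, applies to any matroid representable over $\bC$ and
any positive semidefinite matrices of bounded trace.
Applied to graphs, it shows that the Nash-Williams--Tutte packing number can be attained by
$O(1/\kappa)$-spectrally-thin trees, provided that every edge has effective conductance at
least $\kappa$ (Section~\ref{sec:thin}).
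Applied to semidefinite programs over such a matroid, it writes a feasible point with
denominator $k$ as the exact average of $k$ nearly feasible bases (Section~\ref{sec:sdp}).

For matroids without a complex representation we prove a different theorem.
Suppose that a matroid on $m$ elements can be partitioned into $k$ independent sets, which we
think of as colors.
Allow each element only $O(\log m)$ randomly chosen colors.
Then with high probability a partition still exists (Theorem~\ref{thm:random}).
For independent sampling the logarithm is necessary.
As a consequence, the spectral partition problem can be solved efficiently in every matroid
with a factor $O(\log(mn))$, and for this only the norms of the matrices need to be bounded,
not their traces (Section~\ref{sec:general}).

Much is now known about choosing a single base.
Anari and Oveis Gharan~\cite{AO} proved a dimension-free bound for matroids that support a
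suitable strongly Rayleigh measure, and Ercan~\cite{Ercan} proved a matrix Chernoff bound for
product-weighted random bases of any matroid.
The theorem of~\cite{MSS} has been extended to higher rank~\cite{Cohen,Branden} and made
algorithmic~\cite{EJ,Kathuria,JSS}.
Less is known about exact partitions into bases.
Akrami, Raj and V\'egh~\cite{ARV} showed that one set, or two disjoint sets, can be divided
almost evenly among the bases, and B\'erczi, Liu, Reis and Tarnawski~\cite{BLRT} treat a weight
function.
The paper~\cite{Equit} studies equitable partitions for more general set functions, with
spectral discrepancy among its examples.
Coloring algorithms for the intersection of matroids~\cite{AMPSZ} handle many side constraints,
but use additional colors.
We are not aware of an earlier dimension-free bound for a matrix inequality that holds for all
parts of an exact partition into bases.

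\subsection{Techniques}

Rather than rounding to a partition, we round to a system of \emph{lists}.
Each element receives a short list of colors, and we require two things.
\begin{itemize}
\item For each color, the set of \emph{all} elements that list it satisfies the soft constraint.
\item Some exact partition respects the lists.
\end{itemize}
Any such partition then satisfies the soft constraint, so we never need to control which one
the matroid partition algorithm finds.
The idea of coloring from short lists is borrowed from palette sparsification for
graphs~\cite{ACK}.
The second requirement amounts to exponentially many Hall-type inequalities, many of which may
be tight or nearly tight.
We give two ways to verify them.
\begin{itemize}
\item For a tight frame, they all follow from one matrix inequality with \emph{constant} error
(Theorem~\ref{thm:criterion}).
We attach a vector to each element--color pair, and show that the support of any sufficiently
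good spectral sparsifier of these vectors contains an exact partition.
The Kadison--Singer theorem then provides lists of constant size.
\item For a general matroid, every failure is witnessed by a set of $s\ge k/2$ pairs missing
from the lists, and this set can be described by $O(s/k)$ elements and pairs.
A union bound completes the proof.
This plan follows Karger's sampling theorem for matroids~\cite{Karger} and the use of
fingerprints in the container method~\cite{BMS,ST}.
The new point is that the nearly tight set on which a failure occurs must be described too.
\end{itemize}

In dimension one, the first criterion reduces to the familiar fact that a nearly regular
bipartite expander with equal sides has a perfect matching (cf.~\cite{Tanner}).
Kwok, Lau and Ramachandran~\cite{KLR} proved related results for operator scaling under a
spectral gap.
Our systems need not have a spectral gap, because the matroid may be almost disconnected in
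many ways.
We show that expansion in the direction of the colors is enough.

\section{Preliminaries}

We write $[k]=\{1,\ldots,k\}$.
Matrices are complex, $\preceq$ is the L\"owner order, $\norm{\cdot}$ is the Euclidean or
operator norm, and $\norm{\cdot}_F$ is the Frobenius norm.
Throughout, $\mat$ is a matroid on a ground set $E$ of size $m$, with rank function $r$ and
closure operator $\cl$.
We put $r(W\mid A)=r(W\cup A)-r(A)$.
For $A\subseteq B$, the interval $[A,B]$ consists of all $T$ with $A\subseteq T\subseteq B$.

A \emph{$k$-coloring} of $\mat$ is a partition of $E$ into independent sets $S_1,\ldots,S_k$,
some possibly empty.
If $m=k\,r(E)$ then all parts of a $k$-coloring are bases.
A \emph{list system} is a set $J\subseteq E\times[k]$, and we write $J_c=\{e:(e,c)\in J\}$.
It \emph{supports} a $k$-coloring if $S_c\subseteq J_c$ for all $c$.
We use two classical facts; see~\cite{Edmonds} and \cite[Chapter~42]{Schrijver}.

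\begin{theorem}[Matroid union]\label{thm:union}
\textup{(a)} A list system $J$ supports a $k$-coloring if and only if
\begin{equation}\label{eq:hall}
\sum_{c=1}^k r(S\cap J_c)\ \ge\ |S|\qquad\text{for all } S\subseteq E.
\end{equation}
In particular, $\mat$ is $k$-colorable if and only if $|S|\le k\,r(S)$ for all $S$.
Given an independence oracle, a supported coloring can be found in polynomial time if one exists.

\textup{(b)} $\mat$ has $h$ disjoint bases if and only if $|E\setminus F|\ge h\,(r(E)-r(F))$
for all $F\subseteq E$.
\end{theorem}

The next theorem is due to Marcus, Spielman and Srivastava~\cite{MSS} in rank one, and to
Cohen~\cite{Cohen} and Br\"and\'en~\cite{Branden} in general.

\begin{theorem}[Kadison--Singer]\label{thm:KS}
Let $X_1,\ldots,X_N\succeq0$ satisfy $\sum_iX_i\preceq I$ and $\tr X_i\le\eta$ for all $i$.
Then there is a partition $T_1,T_2$ of $[N]$ with
$\norm{\sum_{i\in T_j}X_i}\le(1/\sqrt2+\sqrt\eta)^2$ for $j=1,2$.
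\end{theorem}

It is usually stated with $\sum_iX_i=I$.
The form above follows by adding rank-one matrices of small trace.

\section{Lists that Support an Exact Partition}

In this section we give our two sufficient conditions for \eqref{eq:hall}, and derive the main
result from the first of them.

\subsection{A spectral criterion}

Let $(v_e)_{e\in E}$ be unit vectors in $\bC^d$ with $\sum_ev_ev_e^*=kI$.
Let $(f_e)_{e\in E}$ and $(g_c)_{c\in[k]}$ be the standard bases of $\bC^E$ and $\bC^k$.
To the pair $(e,c)$ we attach the vector
\begin{equation}\label{eq:u}
u_{ec}\ =\ f_e\oplus(g_c\otimes v_e)\ \in\ \bC^E\oplus(\bC^k\otimes\bC^d).
\end{equation}
The first component records that $e$ is used, and the second records what $e$ contributes to
color $c$.
The uniform fractional coloring gives each pair weight $1/k$.
Our main technical theorem says that any nonnegative weights spectrally close to these have an
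exact partition in their support.

\begin{theorem}\label{thm:criterion}
Let $v_e$ and $u_{ec}$ be as above, and suppose that the weights $z_{ec}\ge0$ satisfy
\begin{equation}\label{eq:approx}
\Norm{\sum_{e,c}\bigl(z_{ec}-\tfrac1k\bigr)\,u_{ec}u_{ec}^*}\ \le\ \frac1{10}.
\end{equation}
Then there is a partition $S_1,\ldots,S_k$ of $E$ such that each $(v_e)_{e\in S_c}$ is a basis
of $\bC^d$ and $z_{ec}>0$ for all $e\in S_c$.
\end{theorem}

The proof is in Appendix~\ref{app:criterion}.
The two diagonal blocks of \eqref{eq:approx} say that $z$ is approximately a fractional
coloring.
It is the off-diagonal block that makes the conclusion exact.

\subsection{Representable matroids}

To use Theorem~\ref{thm:criterion} we need to put the matroid in isotropic position, and to
find weights whose nonzero values are bounded below.
Both steps are variants of known results, and we prove the forms that we need in
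Appendix~\ref{app:tools}.
The first is the scaling theorem of Barthe~\cite{Barthe} and Forster~\cite{Forster}.

\begin{lemma}\label{lem:scale}
Suppose that the vectors $(w_e)_{e\in E}$ can be partitioned into $k$ bases of $\bC^d$.
Then there are unit vectors $(v_e)_{e\in E}$ in $\bC^d$ with $\sum_ev_ev_e^*=kI$ such that
$(w_e)_{e\in S}$ is a basis whenever $(v_e)_{e\in S}$ is.
\end{lemma}

The second follows from Theorem~\ref{thm:KS} by repeated halving, as in~\cite{HO}; see
also~\cite{AW}.

\begin{lemma}\label{lem:select}
There is an absolute constant $c_0>0$ with the following property.
Let $X_1,\ldots,X_N\succeq0$ satisfy $\norm{\sum_iX_i}\le2$ and $\tr X_i\le\eta$, where $\eta>0$.
Then there are $J\subseteq[N]$ and $t\ge c_0/\eta$ with
$\norm{t\sum_{i\in J}X_i-\sum_iX_i}\le1/10$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
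Let $\mat$ be a $k$-colorable matroid that is representable over $\bC$.
Let $(A_e)_{e\in E}$ be positive semidefinite matrices with
\[
\frac1k\sum_{e\in E}A_e\preceq I\qquad\text{and}\qquad \tr A_e\le1\quad\text{for all }e.
\]
Then $\mat$ has a $k$-coloring $S_1,\ldots,S_k$ with $\sum_{e\in S_c}A_e\preceq C\cdot I$ for
every $c$.
\end{theorem}

\begin{proof}
Represent $\mat$ by vectors in $\bC^d$, where $d=r(E)$.
Take any $k$-coloring and extend each part to a basis by adding new elements, giving each new
element the matrix $0$.
The new elements can be discarded at the end.
By Lemma~\ref{lem:scale}, we may therefore assume that $\mat$ is represented by unit vectors
with $\sum_ev_ev_e^*=kI$.

With $u_{ec}$ as in \eqref{eq:u}, define the block diagonal matrices
\[
X_{ec}\ =\ \tfrac1k\,\bigl(u_{ec}u_{ec}^*\ \oplus\ (g_cg_c^*\otimes A_e)\bigr).
\]
Since $\norm{u_{ec}}^2=2$, we have $\tr X_{ec}\le3/k$.
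The matrix $\frac1k\sum_{e,c}u_{ec}u_{ec}^*$ is positive semidefinite and both of its diagonal
blocks are identity matrices, so its norm is at most $2$.
Also $\frac1k\sum_{e,c}g_cg_c^*\otimes A_e\preceq I$.
Thus Lemma~\ref{lem:select} applies, and gives a list system $J$ and a number $t\ge c_0k/3$.

Let $z_{ec}=t/k$ for $(e,c)\in J$, and $z_{ec}=0$ otherwise.
In the first block, the conclusion of Lemma~\ref{lem:select} is exactly \eqref{eq:approx}.
So $J$ supports a partition into bases $S_1,\ldots,S_k$, by Theorem~\ref{thm:criterion}.
In the second block it gives $\frac tk\sum_{e\in J_c}A_e\preceq\frac{11}{10}I$ for every $c$.
Hence
\[
\sum_{e\in S_c}A_e\ \preceq\ \sum_{e\in J_c}A_e\ \preceq\ \frac{4}{c_0}\,I.\qedhere
\]
\end{proof}

\noindent\textbf{Remark.}
We state Theorem~\ref{thm:main} as an existence theorem and have not optimized $C$.
Once the frame is in hand, the construction consists of $O(\log k)$ applications of
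Theorem~\ref{thm:KS} and one matroid partition computation.
Worse constants in Theorem~\ref{thm:KS} would only change $c_0$, so the algorithms
of~\cite{EJ,JSS} are relevant here, but we do not analyze the numerical precision required.

\subsection{Arbitrary matroids}

For a general matroid there are no vectors to sparsify.
We replace \eqref{eq:approx} by the requirement that the lists meet every member of a small
family of sets.

\begin{lemma}\label{lem:witness}
Let $\mat$ be any $k$-colorable matroid, with $2\le k\le m$.
There is a family $\cK$ of subsets of $E\times[k]$ such that
\begin{itemize}
\item every member of $\cK$ has size at least $k/2$;
\item for each $s$, at most $m^{46s/k}$ members of $\cK$ have size $s$;
\item every list system that meets all members of $\cK$ supports a $k$-coloring.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:witness}.

\begin{theorem}\label{thm:random}
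Let $\mat$ be any $k$-colorable matroid, with $2\le k\le m$, and let $p=60\ln(m)/k$.
Let $J$ be a random list system with $\prob{J\cap K=\emptyset}\le e^{-p|K|}$ for all
$K\subseteq E\times[k]$.
Then $J$ supports a $k$-coloring with probability at least $1-m^{-5}$.
\end{theorem}

\begin{proof}
The probability that $J$ misses some member of $\cK$ is at most
\[
\sum_{k/2\le s\le mk}m^{46s/k}\,m^{-60s/k}\ \le\ m^2\cdot m^{-7}.\qedhere
\]
\end{proof}

The hypothesis holds if each pair is kept independently with probability $\min\{p,1\}$.
By negative correlation~\cite{CVZ}, it also holds if $J$ is produced by randomized pipage
rounding, in any matroid on $E\times[k]$, from a point whose coordinates are all at least $p$.

For independent sampling, the value of $p$ is optimal up to a constant factor for \emph{every}
matroid.
Indeed, if pairs are kept with probability at most $\min\{1/2,\ln(m)/(4k)\}$, then each element
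has an empty list with probability at least $m^{-1/2}$.
So some list is empty with probability at least $1-e^{-\sqrt m}$.

\section{Applications}

\subsection{Decomposing solutions of semidefinite programs}\label{sec:sdp}

If $x$ lies in a matroid base polytope and $kx$ is integral, then $x$ is the average of $k$
bases.
These bases can all be made to respect a matrix inequality that $x$ satisfies.
Below, $\chi(S)$ is the characteristic vector of $S$.

\begin{theorem}\label{thm:sdp}
Let $x$ lie in the base polytope of a matroid representable over $\bC$, with $kx$ integral.
Let $B\succ0$ and $A_e\succeq0$ satisfy $\sum_ex_eA_e\preceq B$ and $\tr(B^{-1}A_e)\le1$.
Then there are bases $S_1,\ldots,S_k$ with
\[
x=\frac1k\sum_{c=1}^k\chi(S_c)\qquad\text{and}\qquad
\sum_{e\in S_c}A_e\preceq C\cdot B\quad\text{for every }c.
\]
\end{theorem}

\begin{proof}
Replace each $e$ by $kx_e$ parallel copies, each carrying the matrix $B^{-1/2}A_eB^{-1/2}$.
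The inequalities $x(S)\le r(S)$ show that the new matroid is $k$-colorable.
It has $k\,r(E)$ elements, so the parts given by Theorem~\ref{thm:main} are bases.
\end{proof}

\subsection{Partitioning a frame into nearly orthonormal bases}

\begin{proof}[Proof of Theorem~\ref{thm:frames}]
Let $\mat$ be the linear matroid of the vectors.
For any $S$, the matrix $\sum_{i\in S}v_iv_i^*$ has trace $|S|$, rank $r(S)$ and norm at most $k$.
Thus $|S|\le k\,r(S)$, and $\mat$ is $k$-colorable.
Apply Theorem~\ref{thm:main} with $A_i=v_iv_i^*$.
If $\sum_iv_iv_i^*=kI$ then $m=kn$, so every part has $n$ elements.
\end{proof}

In the language of column subset selection, the columns of any matrix $A$ with unit columns
split into $\lceil\norm{A}^2\rceil$ submatrices, each of full column rank and norm $O(1)$.
Tight frames show that the number of submatrices cannot be reduced.

\subsection{Packing thin trees}\label{sec:thin}

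Let $G$ be a connected loopless multigraph with at least two vertices.
Its Laplacian is $L_G=\sum_eb_eb_e^{\mathsf T}$, where $b_e$ is the signed incidence vector of
$e$.
The effective resistance of $e$ is $R_e=b_e^{\mathsf T}L_G^+b_e$, and its effective conductance
is $1/R_e$.
A subgraph $T$ is \emph{$\alpha$-spectrally-thin} if $L_T\preceq\alpha L_G$.
When all effective conductances are at least $\kappa$, Harvey and Olver~\cite{HO} showed that
one $O(1/\kappa)$-spectrally-thin spanning tree exists.
We obtain as many disjoint trees as the graph can contain.

\begin{theorem}\label{thm:trees}
Suppose that every edge of $G$ has effective conductance at least $\kappa$.
\begin{enumerate}
\item[\textup{(a)}] If the maximum number of edge-disjoint spanning trees in $G$ is $k$, then
$G$ has $k$ edge-disjoint spanning trees that are all $O(1/\kappa)$-spectrally-thin.
\item[\textup{(b)}] If $G$ has arboricity $k$, then its edges can be partitioned into $k$
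forests that are all $O(1/\kappa)$-spectrally-thin.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $R_e\le1$ we may assume that $\kappa\ge1$.
The numbers $R_e$ are the edge marginals of the uniform spanning tree, so they form a point of
the base polytope of the graphic matroid.
Hence
\[
|E\setminus F|\ \ge\ \kappa\sum_{e\notin F}R_e\ \ge\ \kappa\,(r(E)-r(F))
\qquad\text{for every }F\subseteq E.
\]
By Theorem~\ref{thm:union}(b), $G$ has $\lfloor\kappa\rfloor$ disjoint spanning trees.
So $k\ge\kappa/2$ in both parts of the theorem.

Let $A_e=\frac\kappa2(L_G^+)^{1/2}b_eb_e^{\mathsf T}(L_G^+)^{1/2}$.
Then $\tr A_e=\kappa R_e/2\le1$ and $\frac1k\sum_eA_e\preceq I$.
Apply Theorem~\ref{thm:main} to the graphic matroid, restricted in case (a) to the union of $k$
disjoint spanning trees.
Each part $T$ satisfies $\sum_{e\in T}A_e\preceq C\cdot I$, which means that
$L_T\preceq(2C/\kappa)L_G$.
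\end{proof}

The dependence on $\kappa$ cannot be improved, since a subgraph containing $e$ is not
$\alpha$-spectrally-thin for any $\alpha<R_e$.

\subsection{Spectral partitions of arbitrary matroids}\label{sec:general}

Finally, we drop the representation, and bound the norms of the matrices instead of their
traces.
This is the setting of the rounding theorem in~\cite{HO}.

\begin{theorem}\label{thm:general}
Let $\mat$ be any $k$-colorable matroid, with $2\le k\le m$, given by an independence oracle.
Let $A_e$ be $n\times n$ matrices with $0\preceq A_e\preceq I$ and
$\frac1k\sum_eA_e\preceq\mu I$, where $0<\mu\le1$.
There is a randomized polynomial-time algorithm that, with probability at least $1/2$, finds a
$k$-coloring with
\[
\Norm{\sum_{e\in S_c}A_e}\ \le\ \frac{400\ln(mn)}{1+\ln(1/\mu)}\qquad\text{for every }c.
\]
\end{theorem}

\begin{proof}
Keep each pair independently with probability $\min\{1,60\ln(m)/k\}$, and compute a coloring
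supported by the resulting list system $J$.
By Theorem~\ref{thm:random}, this fails with probability at most $1/32$.

Let $L=1+\ln(1/\mu)$, $\tau=400\ln(mn)/L$ and $\nu=60\mu\ln m$.
The expectation of $\sum_{e\in J_c}A_e$ has norm at most $\nu$.
Since $\mu L=Le^{1-L}\le2e^{-L/2}$, we have $e\nu/\tau\le e^{-L/2}$.
The matrix Chernoff bound~\cite{Tropp} gives
\[
\prob{\Norm{\sum_{e\in J_c}A_e}\ge\tau}\ \le\ n\,(e\nu/\tau)^\tau\ \le\ n\,(mn)^{-200}.
\]
Take a union bound over the $k\le m$ colors.
\end{proof}

A standard example shows that this is close to optimal.
Take $q\ge2$ parallel classes of size $k\ge q$.
Index the $n=k^q$ coordinates by the bases, and let $A_e$ be the diagonal indicator of the
bases containing $e$.
Then $\mu=q/k$ and $m\le n$, and every base has norm
\[
q\ =\ \frac{\ln n}{\ln(q/\mu)}\ \ge\ \frac{\ln n}{\ln\log_2n+\ln(1/\mu)}.
\]
So Theorem~\ref{thm:general} is within a factor $O(\log\log n)$ of optimal on these instances,
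and within a constant factor when $\mu\le1/\log n$.
This matroid is graphic, so the trace in Theorem~\ref{thm:main} cannot be replaced by the norm.

\medskip
\noindent\textbf{Remark.}
We do not know whether Theorem~\ref{thm:main} holds for all matroids.
We also do not know whether $C$ can be replaced by $1+o(1)$ as $\max_e\tr A_e\to0$.

\appendix

\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

Write $z_e=\sum_cz_{ec}$.
Every block of the matrix in \eqref{eq:approx} has norm at most $1/10$.
The two diagonal blocks give
\begin{equation}\label{eq:diag}
0.9\le z_e\le1.1\quad\text{for all }e,\qquad\qquad
\sum_ez_{ec}v_ev_e^*\succeq0.9\,I\quad\text{for all }c.
\end{equation}
The off-diagonal block is $\sum_{e,c}(z_{ec}-\frac1k)f_e(g_c\otimes v_e)^*$.
Applying it to $\sum_cg_c\otimes y_c$ gives
\[
\sum_e\Bigl|\sum_c\bigl(z_{ec}-\tfrac1k\bigr)v_e^*y_c\Bigr|^2\ \le\ \frac1{100}\sum_c\norm{y_c}^2
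\qquad\text{for all }y_1,\ldots,y_k\in\bC^d.
\]
Now let $H_1,\ldots,H_k$ be $d\times d$ matrices.
Take $y_c^*$ to be the $i$th row of $H_c$, and sum over $i$.
We obtain
\begin{equation}\label{eq:mix}
\sum_e\Norm{\sum_cz_{ec}H_cv_e}^2\ \le\ \frac1{100}\sum_c\norm{H_c}_F^2
\qquad\text{whenever }\sum_cH_c=0.
\end{equation}

Fix $S\subseteq E$.
Let $P_c$ be the orthogonal projection onto the span of $\{v_e:e\in S,\ z_{ec}>0\}$, and let
$P=\frac1k\sum_cP_c$.
By Theorem~\ref{thm:union}(a) it suffices to prove that $k\tr P\ge|S|$.
The parts of the resulting coloring are then bases, because $|E|=kd$.

The eigenvalues of $P$ lie in $[0,1]$.
Let $\Pi$ be the spectral projection of $P$ for the eigenvalues that are at least $1/2$.
We define four nonnegative quantities:
\begin{align*}
a&=k\tr\bigl(\Pi(I-P)\bigr), & \sigma&=\sum_{e\in S}\norm{(I-\Pi)v_e}^2,\\
b&=k\tr\bigl((I-\Pi)P\bigr), & \ell&=\sum_{e\notin S}\norm{\Pi v_e}^2.
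\end{align*}
Here $a$ and $b$ measure how far the projections $P_c$ are from $\Pi$, while $\sigma$ and $\ell$
measure how far $S$ is from the set of vectors in the image of $\Pi$.
We have $k\tr P=k\tr\Pi-a+b$.
The vectors have unit norm and $\sum_e\norm{\Pi v_e}^2=k\tr\Pi$, so
$|S|=k\tr\Pi-\ell+\sigma$.
Therefore
\begin{equation}\label{eq:goal}
k\tr P-|S|\ =\ \ell+b-a-\sigma.
\end{equation}

\begin{claim}\label{clm:sigma}
$\sigma\le(a+b)/20$.
\end{claim}

\begin{proof}
Apply \eqref{eq:mix} with $H_c=P_c-P$.
If $e\in S$ and $z_{ec}>0$ then $P_cv_e=v_e$.
Hence $\sum_cz_{ec}H_cv_e=z_e(I-P)v_e$ for every $e\in S$.
Each eigenvalue $\lambda$ of $P$ satisfies $\lambda(1-\lambda)\le\min\{\lambda,1-\lambda\}$, so
\[
\sum_c\norm{H_c}_F^2\ =\ k\tr(P-P^2)\ \le\ a+b.
\]
Using $z_e\ge0.9$, we get $\sum_{e\in S}\norm{(I-P)v_e}^2\le(a+b)/81$.
Finally $(I-P)^2\succeq\frac14(I-\Pi)$, so $\sigma\le4(a+b)/81$.
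\end{proof}

\begin{claim}\label{clm:leak}
$0.85\,a\le1.1\,\sigma+0.6\,\ell$.
\end{claim}

\begin{proof}
Let $Q_c=\Pi(I-P_c)\Pi$ and $Q=\frac1k\sum_cQ_c=\Pi(I-P)\Pi$.
Then $0\preceq Q_c\preceq I$, $\sum_c\tr Q_c=a$ and $Q\preceq\frac12\Pi$.
The second part of \eqref{eq:diag} gives
\begin{equation}\label{eq:total}
0.9\,a\ \le\ \sum_e\sum_cz_{ec}\,v_e^*Q_cv_e.
\end{equation}
We bound the terms with $e\in S$ and $e\notin S$ separately.

Suppose that $e\in S$ and $z_{ec}>0$.
Then $(I-P_c)v_e=0$, and so
\[
v_e^*Q_cv_e\ =\ \norm{(I-P_c)\Pi v_e}^2\ =\ \norm{(I-P_c)(I-\Pi)v_e}^2\ \le\ \norm{(I-\Pi)v_e}^2.
\]
Thus the elements of $S$ contribute at most $1.1\,\sigma$ to \eqref{eq:total}.

For the other elements, put $H_c=Q_c-Q$.
These matrices sum to zero and satisfy $\Pi H_c=H_c$.
Moreover $\sum_c\norm{H_c}_F^2\le\sum_c\norm{Q_c}_F^2\le a$.
For each $e$,
\[
\sum_cz_{ec}\,v_e^*Q_cv_e
\ =\ z_e\,v_e^*Qv_e+(\Pi v_e)^*\sum_cz_{ec}H_cv_e
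\ \le\ 0.55\,\norm{\Pi v_e}^2+\norm{\Pi v_e}\cdot\Norm{\sum_cz_{ec}H_cv_e}.
\]
Sum over $e\notin S$, and use the Cauchy--Schwarz inequality and \eqref{eq:mix}.
The total is at most
\[
0.55\,\ell+0.1\sqrt{\ell a}\ \le\ 0.6\,\ell+0.05\,a.
\]
Substituting both bounds into \eqref{eq:total} proves the claim.
\end{proof}

Claim~\ref{clm:leak} says that $\ell\ge\frac{17}{12}a-\frac{11}{6}\sigma$.
Together with \eqref{eq:goal} and Claim~\ref{clm:sigma}, this yields
\[
k\tr P-|S|\ \ge\ \tfrac5{12}\,a+b-\tfrac{17}6\,\sigma
\ \ge\ \bigl(\tfrac5{12}-\tfrac{17}{120}\bigr)(a+b)\ \ge\ 0.
\]
This completes the proof of Theorem~\ref{thm:criterion}.\qed

\section{Scaling and Selection}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
We use induction on $d$.
A subspace $V$ contains at most $k\dim V$ of the vectors.

Suppose that equality holds for some $V$ with $0<\dim V<d$.
Then each of the $k$ bases consists of a basis of $V$ together with vectors that project to a
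basis of $\bC^d/V$.
Apply induction to the vectors in $V$, and to the images of the other vectors in $\bC^d/V$.
Place the two resulting frames in orthogonal complementary subspaces of $\bC^d$.
A basis chosen from the new vectors is a union of bases of the two frames.
The corresponding original vectors give a basis of $V$ and a basis of $\bC^d/V$, and hence a
basis of $\bC^d$.

Otherwise, every $V$ with $0<\dim V<d$ contains at most $k\dim V-1$ of the vectors.
This includes the case $d=1$.
We claim that $\phi(H)=\sum_e\ln(w_e^*Hw_e)$ attains its minimum over the positive definite
matrices of determinant $1$.
If not, there is a sequence of such matrices, with eigenvalues
$\lambda_1\ge\cdots\ge\lambda_d$, along which $\phi$ is bounded above and
$\lambda_1/\lambda_d\to\infty$.
Passing to a subsequence, their orthonormal eigenbases converge to some $y_1,\ldots,y_d$.

Let $i(e)$ be the least $i$ with $y_i^*w_e\ne0$.
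Then $\ln(w_e^*Hw_e)\ge\ln\lambda_{i(e)}-O(1)$ along the subsequence.
For $j<d$, let $n_j$ be the number of $e$ with $i(e)\le j$.
The remaining vectors lie in the span of $y_{j+1},\ldots,y_d$, so $n_j\ge kj+1$.
Summation by parts gives
\[
\sum_e\ln\lambda_{i(e)}
\ =\ kd\ln\lambda_d+\sum_{j<d}n_j\ln\frac{\lambda_j}{\lambda_{j+1}}
\ \ge\ k\sum_{j=1}^d\ln\lambda_j+\ln\frac{\lambda_1}{\lambda_d}
\ =\ \ln\frac{\lambda_1}{\lambda_d}.
\]
So $\phi\to\infty$, a contradiction.

Let $H$ be a minimizer, and set $v_e=H^{1/2}w_e/\norm{H^{1/2}w_e}$.
These vectors have the same bases as the $w_e$.
For any Hermitian $D$ of trace zero, the derivative of $\phi(H^{1/2}\exp(\epsilon D)H^{1/2})$ at
$\epsilon=0$ is $\sum_ev_e^*Dv_e$, and this must vanish.
So $\sum_ev_ev_e^*$ is a multiple of $I$, and its trace is $kd$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
We first describe one halving step.
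Let $Y_i\succeq0$ have sum $Y$, with $\norm{Y}\le3$ and $\tr Y_i\le\gamma^3$, where
$0<\gamma\le1$.
Put $W=(Y+\gamma I)^{-1/2}$.
The matrices $WY_iW$ have sum at most $I$ and traces at most $\gamma^2$.
So Theorem~\ref{thm:KS} gives a partition $T_1,T_2$ with
\[
2\sum_{i\in T_j}Y_i\ \preceq\ (1+6\gamma)(Y+\gamma I)\ \preceq\ Y+25\gamma I
\qquad\text{for }j=1,2.
\]
The two matrices $2\sum_{i\in T_j}Y_i-Y$ are negatives of each other.
Hence $\norm{2\sum_{i\in T_1}Y_i-Y}\le25\gamma$.

Now let $c_0=1250^{-3}$, and start with $J=[N]$ and $t=1$.
While $t\eta\le c_0$, apply the halving step to $(tX_i)_{i\in J}$ with $\gamma=(t\eta)^{1/3}$,
replace $J$ by $T_1$, and double $t$.
The errors form a geometric series, whose sum is at most
\[
25\,c_0^{1/3}/(1-2^{-1/3})\ \le\ 125\,c_0^{1/3}\ =\ 1/10.
\]
In particular $\norm{t\sum_{i\in J}X_i}\le3$ throughout, so every step is legitimate.
At termination $t>c_0/\eta$.
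\end{proof}

\section{Proof of Lemma~\ref{lem:witness}}\label{app:witness}

Define the \emph{slack} of a set by $\delta(S)=k\,r(S)-|S|$.
This function is submodular and integer-valued, and it is nonnegative because $\mat$ is
$k$-colorable.
We repeatedly use the fact that the minimizers of a submodular function on an interval are
closed under union and intersection.

Call $A$ \emph{dense} if $|A\setminus F|\ge\frac k2(r(A)-r(F))$ for all $F\subseteq A$.
Equivalently,
\begin{equation}\label{eq:dense}
\delta(F)+|A\setminus F|\ \ge\ \delta(A)\qquad\text{for all }F\subseteq A.
\end{equation}
Call $W$ \emph{sparse over $A$} if $W\cap A=\emptyset$ and $|W'|\le\frac k2\,r(W'\mid A)$ for
all $W'\subseteq W$.

\begin{claim}\label{clm:split}
A list system $J$ supports a $k$-coloring if it satisfies the following two conditions.
\begin{enumerate}
\item[\textup{(I)}] $\sum_c\bigl(r(A)-r(A\cap J_c)\bigr)\le\delta(A)/2$ for every dense set $A$.
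\item[\textup{(II)}] $\sum_cr(W\cap J_c\mid A)\ge|W|-\delta(A)/2$ whenever $W$ is sparse over $A$.
\end{enumerate}
\end{claim}

\begin{proof}
Given $S$, let $A$ minimize $k\,r(F)-2|F|$ over $F\subseteq S$, and let $W=S\setminus A$.
Comparing $A$ with its subsets shows that $A$ is dense.
Comparing it with its supersets shows that $W$ is sparse over $A$.
By submodularity, $r(S\cap J_c)\ge r(A\cap J_c)+r(W\cap J_c\mid A)$.
Summing over $c$ gives
\[
\sum_cr(S\cap J_c)\ \ge\ k\,r(A)-\delta(A)+|W|\ =\ |S|,
\]
which is \eqref{eq:hall}.
\end{proof}

For each $J$ that violates (I) or (II), we will construct a \emph{witness}
$K\subseteq E\times[k]$ that is disjoint from $J$.
The family $\cK$ consists of all witnesses that arise in this way, so it has the third property
in the lemma.
To count witnesses, we use the fact that a set of size $N\ge2$ has at most
$(N+1)^x\le N^{2x}$ subsets of size at most $x$.
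Recall also that $|E\times[k]|\le m^2$.

\subsection{Witnesses for condition (I)}

Suppose that a dense set $A$ violates (I).
Let $D=\delta(A)$ and $j=\lfloor D/2\rfloor+1$, so that $D<2j$.
We first replace $A$ by a set with a short description.

\begin{claim}\label{clm:shrink}
There are disjoint sets $Z,O\subseteq E$ with $|Z|\le3j$ and $|O|\le2j$ such that the smallest
minimizer $T$ of $\delta$ on $[Z,E\setminus O]$ is dense and satisfies
$\sum_c(r(T)-r(T\cap J_c))\ge j$.
\end{claim}

\begin{proof}
Since $\sum_c(r(A)-r(A\cap J_c))\ge j$, there are sets $Z_1,\ldots,Z_k\subseteq A$ of total
size $j$ with $r(Z_c\mid A\cap J_c)=|Z_c|$.

For $X\subseteq A$ define $\psi(X)=\min_{F\subseteq A}\,(\delta(F)+|X\setminus F|)$.
The minimized expression is jointly submodular in $(X,F)$, so $\psi$ is submodular.
Also $\psi(\emptyset)=0$, and adding an element to $X$ increases $\psi$ by $0$ or $1$.
Thus $\psi$ is a matroid rank function, and $\psi(A)=D$ by \eqref{eq:dense}.
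Let $Z_0$ be a base of that matroid, so that $|Z_0|=\psi(Z_0)=D$.
Put $Z=Z_0\cup Z_1\cup\cdots\cup Z_k$.

Start with $O=\emptyset$.
While the smallest minimizer $T$ of $\delta$ on $[Z,E\setminus O]$ is not contained in $A$, add
an element of $T\setminus A$ to $O$.
Each addition excludes all current minimizers, so it raises the minimum by at least $1$.
The minimum is always between $0$ and $D$, because $A$ remains in the interval.
So we stop with $|O|\le D$, $Z\subseteq T\subseteq A$ and $\delta(T)\le D$.

For $F\subseteq T$ we have $\delta(F)+|T\setminus F|\ge\psi(Z_0)=D\ge\delta(T)$, so $T$ is dense.
Finally, submodularity gives $r(T)-r(T\cap J_c)\ge r(Z_c\mid T\cap J_c)\ge|Z_c|$.
\end{proof}

Let $K_c=T\setminus\cl(T\cap J_c)$, and let the witness be $K=\bigcup_cK_c\times\{c\}$.
It is disjoint from $J$.
Since $T$ is dense, $|K_c|\ge\frac k2(r(T)-r(T\cap J_c))$.
So $s=|K|$ satisfies $s\ge kj/2\ge k/2$.

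By Theorem~\ref{thm:union}(b), the restriction of $\mat$ to $T$ has
$h=\lfloor k/2\rfloor\ge k/3$ disjoint bases.
Fix such bases in a way that depends only on $T$.
For each $c$ with $K_c\ne\emptyset$, one of them, say $B_c$, has $|B_c\cap K_c|\le|K_c|/h$.
Let $X_c=B_c\cap K_c$.
This set is nonempty, because $T\setminus K_c$ does not span $T$.
As the bases are disjoint, $X_c$ identifies $B_c$.
Extend $B_c\setminus X_c$ to a base of $T\setminus K_c$ by adding a set $Y_c$.
Then $|Y_c|\le|X_c|$ and
\[
K_c\ =\ T\setminus\cl\bigl((B_c\setminus X_c)\cup Y_c\bigr).
\]
If $K_c=\emptyset$, let $X_c=Y_c=\emptyset$.

Thus $K$ is determined by four sets.
The sets $Z$ and $O$ lie in $E$ and have sizes at most $6s/k$ and $4s/k$.
The sets $\bigcup_cX_c\times\{c\}$ and $\bigcup_cY_c\times\{c\}$ lie in $E\times[k]$ and each
has size at most $3s/k$.
So the number of these witnesses of size $s$ is at most $m^{(12+8+12+12)s/k}=m^{44s/k}$.

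\subsection{Witnesses for condition (II)}

Here we must enlarge $A$ rather than shrink it.
We use the fact that a lower bound for a submodular function on an interval has a short
certificate.

\begin{claim}\label{clm:cert}
Let $f:2^E\to\mathbb{Z}$ be submodular, let $A\subseteq B\subseteq E$, and let $D$ be the
minimum of $f$ on $[A,B]$.
Then there are $Z\subseteq A$ and $O\subseteq E\setminus B$, each of size at most $D-\min f$,
such that $f\ge D$ on $[Z,E\setminus O]$.
\end{claim}

\begin{proof}
Start with $Z=O=\emptyset$, and suppose that the minimum of $f$ on $[Z,E\setminus O]$ is less
than $D$.
It suffices to raise this minimum by adding at most one element of $A$ to $Z$ and at most one
element of $E\setminus B$ to $O$.

Let $T_0$ be the smallest minimizer.
If $T_0\not\subseteq B$, add an element of $T_0\setminus B$ to $O$.
Otherwise, if some $e\in A$ lies in no minimizer, add $e$ to $Z$.
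In the remaining case, for each $e\in A$ let $T_e$ be the smallest minimizer containing $e$.
The set $T_0\cup\bigcup_{e\in A}T_e$ is a minimizer containing $A$, so it is not contained in $B$.
Hence $T_e\not\subseteq B$ for some $e\in A$.
Add this $e$ to $Z$, and an element of $T_e\setminus B$ to $O$.
In each case all current minimizers are excluded.
\end{proof}

Suppose that $A$ and $W$ violate (II).
Let $D=\delta(A)$ and $w=|W|$.
The left side of (II) is nonnegative, so $D<2w$, and in particular $w\ge1$.

Let $f(T)=\delta(T)-|T\cap W|$.
This function is submodular and at least $-w$.
If $T\cap W=\emptyset$ and $W'\subseteq W$, then
\begin{equation}\label{eq:increment}
f(T\cup W')-f(T)\ =\ k\,r(W'\mid T)-2|W'|.
\end{equation}
Since $W$ is sparse over $A$, the minimum of $f$ on $[A,A\cup W]$ is $f(A)=D$.
Claim~\ref{clm:cert} gives $Z\subseteq A$ and $O\subseteq E\setminus(A\cup W)$, each of size at
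most $3w$, such that $A$ minimizes $f$ on $[Z,E\setminus O]$.

Let $T$ be the union of all minimizers on that interval that are disjoint from $W$.
Then $T$ is itself a minimizer, it contains $A$, and it is determined by $W$, $Z$ and $O$.
Every set $T\cup W'$ with $W'\subseteq W$ lies in the interval.
So \eqref{eq:increment} shows that $W$ is sparse over $T$.

Let $X_c$ be a base of $W\cap J_c$ in the contraction $\mat/T$.
As $T\supseteq A$ and (II) is violated,
\[
\sum_c|X_c|\ \le\ \sum_cr(W\cap J_c\mid A)\ <\ w.
\]
Let $K_c=W\setminus\cl(T\cup X_c)$, and let the witness be $K=\bigcup_cK_c\times\{c\}$.
It is disjoint from $J$.
Since $W$ is sparse over $T$, we have $|W\setminus K_c|\le\frac k2|X_c|$.
So $s=|K|$ satisfies $s>kw/2\ge k/2$.

This witness is determined by the sets $W,Z,O\subseteq E$, of sizes at most $2s/k$, $6s/k$ and
$6s/k$, together with the set $\bigcup_cX_c\times\{c\}$, of size at most $2s/k$.
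So the number of these witnesses of size $s$ is at most $m^{(4+12+12+8)s/k}=m^{36s/k}$.

Altogether, every member of $\cK$ has size $s\ge k/2$, and the number of members of size $s$ is
at most $2m^{44s/k}\le m^{46s/k}$.
This completes the proof of Lemma~\ref{lem:witness}.\qed

\end{document}
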